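# Small-world spectra beyond mean field theory on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts the spectrum of a small-world network by averaging over its shortcuts. We derive a deterministic variational formula for the actual spectral gap, and for the eigenvalues below the mean field gap, of an arbitrary undirected graph with independent uniform shortcuts. The formula averages over a depleted shortcut density and charges the depletion its entropy. It is asymptotically exact, up to an arbitrarily small slack in the entropy, whenever the region explored by diffusion on the relevant time scale contains many shortcut ends. No assumption on degrees, volume growth or symmetry is needed. For vertex-transitive graphs whose own gap is negligible, we obtain a necessary and sufficient condition for the mean field gap to be correct. On large, weakly randomized $d$-dimensional lattices of growing degree, the prediction is lost through a crossover for $d\le3$ and at a sharp threshold for $d\ge4$. The results carry over to rewiring of both ends of edges when effective resistances are small enough.

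---

Power grids, neural circuits and social networks combine local structure with a few long-range links [1,2]. Diffusion, consensus and linearized synchronization on such networks relax at rates given by the low eigenvalues of the graph Laplacian. One would therefore like to compute these eigenvalues from the local structure and the number of shortcuts alone.

Grabow, Grosskinsky and Timme [3] proposed to do so by rewiring on average. For rings their formula agrees well with numerical spectra, except at small degree or strong randomness (see also [4]). They suggested extending the approach to other underlying structures, in particular to two and three dimensions. Monasson [5] had argued that rare stretches without shortcuts produce much smaller eigenvalues, which an average cannot see.

Rigorous results cover parts of this picture. With a fixed density of added shortcuts, the mixing time is of order $\log^2N$ on the ring [6,7], and at most of this order on connected graphs of bounded degeneracy [8]. Related work treats cutoff [9]. Matrix concentration [10] confirms mean field theory under a sufficient condition that involves $\log N$. Sharp constants are known for Schrödinger operators with Poisson obstacles in Euclidean space [11–13], while Lifshitz tail bounds on more general graphs assume regular volume growth [14]. To our knowledge, no asymptotically exact formula for the gap was known for a general underlying graph.

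In this Letter we derive such a formula. It accounts for the mean field regime, the regime of rare holes and the passage between them. We first prove it for arbitrary graphs. We then specialize it to sparse connected graphs, vertex-transitive graphs, lattices and rewired networks.

Consider an undirected graph on $N$ nodes with nonnegative edge weights. Let $L\succeq0$ be its Laplacian (the sign is opposite to that in [3]). Choose $2m$ independent uniform nodes $x_1,\dots,x_{2m}$ and join $x_{2a-1}$ to $x_{2a}$ by a shortcut of weight one. Multiple edges are kept, and loops have no effect. With $b_a=\delta_{x_{2a-1}}-\delta_{x_{2a}}$ and $\rho=2m/N$, the new Laplacian and its average are

$$H=L+\sum_{a=1}^m b_ab_a^{\mathsf T},\qquad \bar H=L+\rho\left(1-\tfrac1N\mathbf 1\mathbf 1^{\mathsf T}\right).\tag1$$

We write $\lambda_j(Q)$ for the $j$th smallest eigenvalue of $Q$, and $\lambda_j=\lambda_j(H)$. The mean field gap is

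$$\mu=\lambda_2(L)+\rho .$$

We abbreviate $Q[f]=\langle f,Qf\rangle$ and let functions act as diagonal matrices. The function $V=\sum_{a\le 2m}\delta_{x_a}$ counts shortcut ends. For $f\ge0$ we have $H[f]\le(L+V)[f]$.

Which eigenvalues does a single realization have? We average again, but over a depleted density $\rho u(x)$ with $0\le u\le1$. Its entropy cost, and the best Rayleigh quotient available at cost $s$, are

$$I(u)=\rho\sum_x\bigl(1-u+u\log u\bigr)(x),\qquad \Phi_s(f)=\min_{I(u)\le s}\frac{(L+\rho u)[f]}{\|f\|^2}.\tag2$$

Among $n$ disjoint places, about $j$ will realize a profile of cost $\log(n/j)$. Accordingly, for $1\le j<N$ and $\beta>0$, define

$$\Gamma_j(\beta)=\min\Bigl\{\mu,\ \min_{n>j}\frac n{n-1}\min_{f_1,\dots,f_n}\max_i\Phi_{\beta\log(n/j)}(f_i)\Bigr\},\qquad\Gamma_j=\Gamma_j(1),\tag3$$

where the $f_i$ are nonzero functions with disjoint supports. A similar competition between size and logarithmic multiplicity governs norms of inhomogeneous Gaussian matrices [15].

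The only hypothesis concerns the Green's function. Put

$$g(\lambda)=\max_x(L+\lambda)^{-1}(x,x),\qquad v(\lambda)=\frac1{\lambda g(\lambda)},\qquad g=g(\rho).$$

Both $g(\lambda)$ and $v(\lambda)$ are nonincreasing, and $1\le v\le N$. The quantity $v(\lambda)$ measures the volume explored by diffusion in time $1/\lambda$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $K$ with the following property. Take any graph, any $m$ and $j$, and any $\lambda>0$ such that*

$$\rho\,v(\min\{\lambda,\rho\})\ge K.\tag4$$

*Then, with probability at least $1-\varepsilon$:*

*(a) $\lambda_{j+1}\ge\lambda$ if $\lambda\le(1-\varepsilon)\Gamma_j(1+\varepsilon)$;*

*(b) $\lambda_{j+1}\le\lambda$ if $(1+\varepsilon)\Gamma_j(1-\varepsilon)\le\lambda<\mu$;*

*(c) $\lambda_2\le\lambda$ if $\lambda\ge(1+\varepsilon)\mu$.*

*In particular, along any sequence of graphs with $g\to0$, and for any choice of $j$ along the sequence,*

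$$\lambda_2=\Gamma_1+o(\mu),\qquad\min\{\lambda_{j+1},\mu\}=\Gamma_j+o(\mu)\qquad\text{in probability.}\tag5$$

The constant $K$ does not depend on $N$ or on the graph. The errors in (a) and (b) are relative, so the theorem also resolves eigenvalues far below $\mu$.

We begin the proof with some elementary facts. By the Cauchy–Schwarz inequality and $1-u+u\log u\ge(1-u)^2/2$,

$$\|f\|_\infty^2\le g(\lambda)\,(L+\lambda)[f],\qquad \rho\sum(1-u)f^2\le\bigl(2\rho I(u)\|f\|_4^4\bigr)^{1/2}.\tag6$$

By convexity, for $0\le\sigma\le1$,

$$I\bigl(u+\sigma(1-u)\bigr)\le(1-\sigma)I(u).\tag7$$

Hence $|\Gamma_j(1\pm\varepsilon)-\Gamma_j|\le2\varepsilon\rho$. Since $g\le1/K$ implies (4) for every $\lambda$, Eq. (5) follows from (a)–(c).

If $Q\succeq0$ and $n$ orthonormal functions satisfy $Q[f_i]\le\ell$, then taking the trace of $Q$ on their span gives

$$\lambda_{j+1}(Q)\le\frac{n\ell}{n-j}\qquad(j<n).\tag8$$

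Finally, the minimum in (2) is attained at $u=e^{-\tau f^2}$ for some $\tau\in[0,\infty]$, where $\tau=\infty$ means $u=0$ on the support of $f$ and $u=1$ elsewhere. Strongly depleted profiles can be replaced by holes.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $A_\eta\ge2$ such that the following holds. If $f\neq0$, $I(u)\le s$ and $\sum uf^2\le\|f\|^2/A_\eta$, there is a nonzero $f'\ge0$ with*

$$\operatorname{supp}f'\subset\operatorname{supp}f,\qquad\rho|\operatorname{supp}f'|\le(1+\eta)s,\qquad\frac{L[f']}{\|f'\|^2}\le(1+\eta)\frac{L[f]}{\|f\|^2}.$$

*Proof.* We may take $f\ge0$ and $u=e^{-\tau f^2}$, with $\tau>0$. If $\tau=\infty$, take $f'=f$. Otherwise scale $f$ so that $\tau=1$. Choose $T$ with $1-(1+T^2)e^{-T^2}\ge1/(1+\eta)$ and put $f'=(f-T)_+$.

Each node in the support of $f'$ contributes at least $\rho/(1+\eta)$ to $I(u)$, and $L[f']\le L[f]$. Separating the nodes with $f\le BT$ from the others gives

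$$\|f-f'\|^2\le\bigl(e^{B^2T^2}/A_\eta+B^{-2}\bigr)\|f\|^2.$$

Choose first $B$ and then $A_\eta$ large. ∎

*Proof of Theorem 1(c).* Here $\lambda>\rho$, so $g\le1/K$. Let $\varphi\perp\mathbf1$ be a unit eigenvector of $L$ for $\lambda_2(L)$. Then $H[\varphi]$ has mean $\mu$ and variance at most $4\rho\|\varphi\|_\infty^2\le4g\mu^2$. Apply Chebyshev's inequality. ∎

*Proof of Theorem 1(b).* There are $n>j$ and disjointly supported unit functions $f_i\ge0$ with

$$\tfrac n{n-1}\Phi_s(f_i)\le(1-\varepsilon/2)\lambda,\qquad s=(1-\varepsilon)\log(n/j).$$

By (6), $\|f_i\|_\infty^2\le2\lambda g(\lambda)$. Equations (6) and (8) then give

$$\mu\le\tfrac n{n-1}\max_i\bigl(L[f_i]+\rho\bigr)\le(1-\varepsilon/2)\lambda+4\bigl(s\rho\lambda g(\lambda)\bigr)^{1/2}.$$

Since $\mu\ge\max\{\lambda,\rho\}$, this and (4) force $s\ge\varepsilon^2K/64$. Thus $n/j$ is as large as we wish.

Put $\eta=\varepsilon/100$. If $\lambda\ge\rho/A_\eta$, then $g(\lambda)\le A_\eta/K$, and we let $u_i$ be the optimal profile for $f_i$. Otherwise we replace $f_i$ by the normalized function from Lemma 1, and take $u_i=0$ on its support. In both cases $u_i=1$ off the support of $f_i$, and

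$$I(u_i)\le(1+\eta)s,\qquad(L+\rho u_i)[f_i]\le(1+\eta)(1-\varepsilon/2)\lambda.$$

As $m\ge K/2$, with probability close to one $V$ is dominated by a field $V'$ of independent Poisson variables of mean $(1+\eta)\rho$. The events

$$E_i=\{(L+V')[f_i]\le(1-\varepsilon/4)\lambda\}$$

are independent. Change the means to $(1+\eta)\rho u_i$, which costs relative entropy at most $(1+\eta)^2s$. Under the new law the variance of $V'[f_i]$ is at most $4\lambda^2A_\eta/K$ in the first case, and zero in the second. So $E_i$ has probability at least $1-\eta$ under the new law. The entropy inequality gives

$$\mathbb P(E_i)\ge\exp\Bigl(-\frac{(1+\eta)^2s+\log2}{1-\eta}\Bigr)\ge e^{-2}(j/n)^{1-\varepsilon/2}.$$

With probability close to one, at least $4j/\varepsilon$ of the events therefore occur. Apply (8) to $H$ and the corresponding functions. ∎

Why can the eigenvalues be no smaller? A general graph offers no boxes in which to localize an eigenfunction, and a union bound over supports is too expensive. Instead, we sample a few points from the eigenfunction and let the Green's function group them at random. The groups are indexed by branching random walks, whose entropy is bounded per point on every graph. We use level slicing as in Maz'ya's capacitary inequality [16], Maurey's sampling method [17], and the sampling argument of Karger, Klein and Tarjan [18].

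Two lemmas prepare the proof. The first turns functions that rarely overlap into functions with disjoint supports.

**Lemma 2.** *Let $\kappa>0$ and $\zeta\in(0,1)$. Let $h\ge0$ be a nonzero random function that always satisfies*

$$(L+\kappa)h\ge0,\qquad\Phi_s(h)\le\ell,\qquad\|h\|_1\max_x\mathbb Eh(x)\le\frac\zeta{8n}\|h\|^2.$$

*Then there are $n$ disjointly supported nonzero functions with $\Phi_s\le(\ell+\kappa\zeta)/(1-\zeta)$.*

*Proof.* Take $2n$ independent copies $h_i$. Put $h_i^*=\sum_{i'\ne i}h_{i'}$ and $w_i=(h_i-h_i^*)_+$. The $w_i$ have disjoint supports. The off-diagonal entries of $L$ are nonpositive and $(L+\kappa)h_i^*\ge0$, so

$$(L+\kappa)[w_i]\le\langle w_i,(L+\kappa)(h_i-h_i^*)\rangle\le\langle w_i,(L+\kappa)h_i\rangle.$$

Hence $(L+\kappa)[w_i]\le(L+\kappa)[h_i]$.

Moreover, $\|h_i\|^2-\|w_i\|^2\le2\langle h_i,h_i^*\rangle$, whose conditional mean given $h_i$ is at most $\zeta\|h_i\|^2/2$. By Markov's inequality, in some outcome $n$ indices satisfy $\|w_i\|^2\ge(1-\zeta)\|h_i\|^2$. For these, $L[w_i]\le L[h_i]+\kappa\zeta\|h_i\|^2$. Since $w_i\le h_i$, the optimal profile for $h_i$ gives the claim. ∎

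The second lemma says that shortcuts almost always lead out of a small region. Write $\mathcal E=L+V+\rho$.

**Lemma 3.** *For every $\alpha\in(0,1)$ there is $\theta>0$ such that the following holds with probability tending to one as $g\to0$, uniformly over graphs. For every $h$ with values in $[0,1]$ and $\mathcal E[h]\le\theta m$, at most $\alpha\,\mathcal E[h]$ shortcuts have both ends in $\{h=1\}$.*

*Proof.* Fix the positions $y_1,\dots,y_{2m}$ of the ends, listed in an independent random order. They are paired by a uniform matching. Put $\eta=\alpha/200$ and assume $g\le\eta^3$. The matrix $G_{ab}=\mathcal E^{-1}(y_a,y_b)$ is positive semidefinite, with diagonal at most $g$. Its spectral projection $\Pi$ onto $[\eta,\infty)$ therefore has diagonal at most $g/\eta$.

Suppose $h$ violates the claim, and let $M=\lceil\mathcal E[h]\rceil$. By (6), $1/g\le M\le2\mathcal E[h]$. The vector $F_a=(2h(y_a)-1)_+$ lies in the range of $G$ and satisfies

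$$\sum_aF_a\le M,\qquad\langle F,G^{+}F\rangle\le\mathcal E[(2h-1)_+]\le4M,$$

where $G^+$ is the pseudoinverse. Thus $\|F-\Pi F\|^2\le4\eta M$.

Put each index $a$ into a set $Z$ independently with probability $\eta F_a$, and let $F^Z=\Pi\mathbf1_Z/\eta$. Then $\mathbb E|Z|\le\eta M$ and $\mathbb E\|F^Z-\Pi F\|^2\le gM/\eta^2\le\eta M$. So some $Z$ has

$$|Z|\le3\eta M,\qquad\|F^Z-F\|^2\le7\eta M.$$

The set $T_Z=\{a:F^Z_a\ge1/2\}$ has at most $16M$ elements. It contains all but $28\eta M$ of the ends in $\{h=1\}$, and hence at least $\alpha M/4$ matched pairs.

For fixed $Z$, the set $T_Z$ does not depend on the matching. A fixed set of at most $16M$ ends contains $r$ pairs with probability at most $\binom mr(8M/m)^{2r}$. For given $M\le2\theta m$, the total probability is thus at most

$$\Bigl(\frac{2em}{3\eta M}\Bigr)^{3\eta M}\Bigl(\frac{256eM}{\alpha m}\Bigr)^{\alpha M/4}\le e^{-M}$$

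if $\theta$ is small, because $3\eta<\alpha/4$. Sum over $M\ge1/g$. ∎

We now prove the lower bound with an additive error.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that $g\le\delta$, $0<\lambda\le\rho/\varepsilon$ and $\Gamma_j\ge\lambda+2\varepsilon\rho$ imply $\mathbb P(\lambda_{j+1}\le\lambda)\le\varepsilon$.*

*Proof.* Put $\ell=\lambda+\varepsilon\rho$, so that $\ell\le2\rho/\varepsilon$ and $\mu\ge\Gamma_j\ge\ell+\varepsilon\rho$. Let $\varepsilon_1=\varepsilon^2/100$, choose $R\ge2$ with $(\pi/(2\log R))^2\le\varepsilon_1$, and put $c_1=\varepsilon/(128R^4)$.

We will choose $B,\Theta,A,\Delta,1/\eta,1/\delta$ large, in this order. Positive constants $c,C$ depend only on $\varepsilon$. Constants $C'$ may also depend on $B,\Theta,A,\Delta,\eta$.

*Step 1: bounded functions.* Let $\mathcal B=\{h:|h|\le1,\ (L+\rho)[h]\le m\}$. The square function is Lipschitz on $[-2,2]$. The symmetrization and contraction inequalities [19] therefore bound $\mathbb E\sup_{\mathcal B}|(H-\bar H)[h]|$ by an absolute constant times

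$$\mathbb E\sup_{h\in\mathcal B}\Bigl|\sum_a\pm\langle b_a,h\rangle\Bigr|\le m^{1/2}\bigl(m\,\mathbb E(L+\rho)^{-1}[b_1]\bigr)^{1/2}\le m\sqrt{2g},$$

where the signs are independent and uniform. The same argument applies to $V-\rho$. With probability tending to one as $g\to0$, we thus have

$$|(H-\bar H)[h]|+|(V-\rho)[h]|\le g^{1/4}m\qquad\text{for all }h\in\mathcal B.\tag9$$

In Steps 2 and 3 we fix a network that satisfies (9), the conclusion of Lemma 3 with $\alpha=\varepsilon_1/(8R^4)$, and $\lambda_{j+1}\le\lambda$.

*Step 2: slicing.* Take orthonormal eigenvectors $e_1,\dots,e_j\perp\mathbf1$ with eigenvalues at most $\lambda$. They satisfy

$$\sum_ie_i(x)^2\le(\lambda+\rho)(H+\rho)^{-1}(x,x)\le C\rho g.$$

Averaging over signs shows that some $f=\sum_i\pm e_i$ has $\|f\|_4^4\le Cj\rho g$. Also $\|f\|^2=j$ and $H[f]\le\lambda\|f\|^2$.

Let $a_i=BR^i\|f\|/\sqrt N$ for $i\ge0$. Where $|f|\le a_0$, put $f_0=f$. Where $|f|=a_iR^\sigma$ with $0\le\sigma\le1$, put

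$$f_i=|f|\cos(\pi\sigma/2),\qquad f_{i+1}=|f|\sin(\pi\sigma/2),$$

except that $f_0$ keeps the sign of $f$. All other values are zero. The map $f(x)\mapsto(f_i(x))_i$ has squared Lipschitz constant at most $1+\varepsilon_1$. Consequently

$$\sum_if_i^2=f^2,\qquad\sum_iH[f_i]\le(1+\varepsilon_1)H[f],$$

and the same inequality holds for $L$.

For large $B$, the function $f_0/a_1$ belongs to $\mathcal B$. Since $f\perp\mathbf1$ and $f_0=f$ outside a set of at most $N/B^2$ nodes, $\langle\mathbf1,f_0\rangle^2\le N\|f\|^2/B^2$. For small $\delta$, Eq. (9) gives

$$H[f_0]\ge\ell\|f_0\|^2-(\ell B^{-2}+\varepsilon_1\rho)\|f\|^2,\qquad V[f_0]\le2\rho\|f\|^2.$$

For $i\ge1$, we have $0\le f_i\le a_{i+1}$, and $f_i$ has support $S_i=\{a_{i-1}<|f|<a_{i+1}\}$. The function

$$h_i=\min\{1,(2|f|/a_{i-1}-1)_+\}$$

equals one on $S_i$. It satisfies $(L+\rho)[h_i]\le Cm/B^2$, so (9) gives $\mathcal E[h_i]\le\theta m$. The functions $a_{i-1}h_i/2$ are disjoint layers of $|f|$, and so $\sum_ia_{i+1}^2\mathcal E[h_i]\le4R^4\mathcal E[f]$.

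Write $X=\sum_{i\ge1}(L+V)[f_i]$. Lemma 3 bounds the cross terms of the shortcuts and yields

$$\sum_{i\ge1}H[f_i]\ge X-\varepsilon_1\mathcal E[f]\ge(1-\varepsilon_1)X-\varepsilon_1(\lambda+3\rho)\|f\|^2.$$

Add the bound for $H[f_0]$ and take $B\ge10/\varepsilon$. We find first $X\le2\rho\|f\|^2/\varepsilon$, and then

$$\sum_{i\ge1}(L+V-\ell)[f_i]\le-\tfrac34\varepsilon\rho\|f\|^2.\tag{10}$$

Put $\psi_i=f_i/a_{i+1}$. Call $i\ge1$ good if $S_i\neq\emptyset$ and $(L+V-\ell)[\psi_i]\le-16c_1\rho|S_i|$. For $p=2,4$,

$$\sum_{i\ge1}a_{i+1}^p|S_i|\le2R^{2p}\|f\|_p^p.$$

With $p=2$, this and (10) show that $\sum_{\rm good}a_{i+1}^2|S_i|\ge c\|f\|^2$. With $p=4$, the Cauchy–Schwarz inequality then gives

$$\rho\sum_{\rm good}|S_i|\ge c\rho\,\|f\|^4/\|f\|_4^4\ge cj/g.$$

Every good $i$ has $\|\psi_i\|_1\ge\|\psi_i\|^2\ge c|S_i|$ and, by (6), $\rho|S_i|\ge c/g$. Keep the good indices of the parity that carries more volume. Multiply each $\psi_i$ by a number in $[1/2,1]$ so that $\eta\rho\|\psi_i\|_1$ is a positive integer. We obtain disjointly supported functions $\psi$ with values in $[0,1]$ whose masses $M_\psi=\rho\|\psi\|_1$ satisfy

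$$(L+V-\ell)[\psi]\le-4c_1M_\psi,\qquad M_\psi\le\rho N/B^2,\qquad\sum_\psi M_\psi\ge cj/g.\tag{11}$$

*Step 3: sampling and splitting.* Let $\kappa=A\rho$ and $P=\kappa(L+\kappa)^{-1}$. The matrix $P$ is symmetric and stochastic, and $P(x,x)\le Ag\rho\le\rho$.

Call the end $x_a$ crowded if $\sum_bP(x_a,x_b)>\Theta\rho$. Let $W\le V$ count the uncrowded ends. On these ends, the nonnegative matrix $(L+\kappa)^{-1}(x_a,x_b)$ has row sums, and hence norm, at most $\Theta/A$. Equivalently,

$$W\preceq(\Theta/A)(L+\kappa).\tag{12}$$

Fix $\psi$ from (11) and write $M=M_\psi$. The spectral theorem gives $L[P\psi]\le L[\psi]$ and $(L+\kappa)[\psi-P\psi]\le L[\psi]$. Also $(L+V)[\psi]\le CM$ and $\rho\|\psi\|^2\le M$. By (12),

$$(L+W-\ell)[P\psi]\le-4c_1M+C(\Theta/A)^{1/2}M\le-3c_1M.\tag{13}$$

For a tuple $z=(z_1,\dots,z_t)$ of nodes, define

$$h_z=\frac1{\eta\rho}\sum_{a=1}^tP(\cdot,z_a),\qquad\hat h_z=\min\{h_z,2\}.$$

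Then $\rho\|h_z\|_1=t/\eta$. Also $(L+\kappa)\hat h_z\ge0$, because this property holds for $h_z$ and for positive constants, and is preserved by minima. Let $B_z$ be the event

$$(L+W-\ell)[\hat h_z]\le-c_1t/\eta.$$

Draw a tuple $Z$ of $\eta M$ independent nodes with law $\psi/\|\psi\|_1$. Until the end of this step, expectations refer to this auxiliary randomness only. We have $\mathbb Eh_Z=P\psi$. Since $(L+\kappa)[P\delta_x]=\kappa P(x,x)$,

$$\mathbb E(L+\kappa)[h_Z-P\psi]\le A^2gM/\eta.\tag{14}$$

Given $Z$, join indices $a\ne b$ independently with probability

$$p_{ab}=\min\Bigl\{1,\frac{\Delta\,P^2(Z_a,Z_b)}{\eta\rho}\Bigr\},$$

where $P^2$ is the matrix square. Reveal the pairs one at a time. A pair lying in different current components merges them with probability $p_{ab}$, and fewer than $\eta M$ merges occur. Hence the expected sum of $p_{ab}$ over pairs in different final components is at most $\eta M$. Such pairs have $p_{ab}<1$. Writing $z$ for the subtuples of $Z$ formed by the components, we obtain

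$$\rho\,\mathbb E\Bigl(\|h_Z\|^2-\sum_z\|h_z\|^2\Bigr)\le2M/\Delta.\tag{15}$$

Put $U(h)=\sum_xh(x)^2\mathbf1_{h(x)>2}$. Each of $W[h_z]$, $U(h_z)$ and

$$(L+\kappa)[h_z]=\frac\kappa{(\eta\rho)^2}\sum_{a,b}P(z_a,z_b)$$

is superadditive under concatenation of tuples. Moreover, $(L+W-\ell)[\hat h_z]\le(L+W-\ell)[h_z]+\ell U(h_z)$. Therefore

$$\sum_z(L+W-\ell)[\hat h_z]\le(L+W-\ell)[h_Z]+\ell U(h_Z)+(\kappa+\ell)\Bigl(\|h_Z\|^2-\sum_z\|h_z\|^2\Bigr).$$

Since $P\psi\le1$, we have $U(h_Z)\le4\|h_Z-P\psi\|^2$. By (12)–(15), the expectation of the right side is at most

$$-3c_1M+6A^2gM/\eta+4AM/\Delta\le-2c_1M.$$

A component of size $t$ contributes at least $-\ell\|\hat h_z\|^2\ge-Ct/\eta$ to the left side. The components for which $B_z$ fails contribute at least $-c_1M$ in total. So the expected total size of the components for which $B_z$ holds is at least $c\eta M$.

Each component contains a spanning tree. Define a measure on $t$-tuples by

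$$\pi_t(z)=\eta\rho\,t^{2-t}\sum_T\prod_{ab\in T}P^2(z_a,z_b),$$

where $T$ runs over the $t^{t-2}$ trees on $\{1,\dots,t\}$. It does not depend on the shortcuts. Each of its marginals is $\eta\rho$ times counting measure.

Sum over sets of $t$ indices and over their spanning trees, using $\binom{\eta M}t\le(\eta M)^t/t!$ and $t^{t-1}/t!\le e^t$. This gives

$$c\eta M\le\sum_{t\le\eta M}(e\Delta)^t\sum_z\pi_t(z)\,\mathbf1_{B_z}\prod_a\psi(z_a).$$

Now sum over the disjointly supported functions $\psi$ in (11). We conclude that

$$Y:=\sum_{t\le\eta\rho N/B^2}(e\Delta)^t\sum_z\pi_t(z)\mathbf1_{B_z}\ \ge\ c\eta j/g.\tag{16}$$

It remains to prove $\mathbb EY\le C'j$, where the expectation is again over the network.

*Step 4: the probability of $B_z$.* Fix $z$ of length $t\le\eta\rho N/B^2$. Put $h=\hat h_z$ and $M=t/\eta$. Then $\rho\|h\|_1\le M$, $\rho\|h\|^2\le2M$ and $\rho\|h\|_4^4\le8M$.

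The event $B_z$ is impossible unless $y:=\ell\|h\|^2-L[h]\ge c_1M$. Call such $z$ admissible. For admissible $z$ we have $\rho\|h\|^2\ge cM$, and we define

$$s(z)=\min\Bigl\{I(u):\rho\sum uh^2\le y\Bigr\}.$$

Thus $\Phi_{s(z)}(h)\le\ell$. We claim that

$$cM\le s(z)\le M/c_1.\tag{17}$$

For the upper bound, take $u=\mathbf1_{h\le c_1}$. For the lower bound, note that

$$(L+\rho)[h]\ge\bar H[h]\ge(\ell+\varepsilon\rho)\bigl(\|h\|^2-\|h\|_1^2/N\bigr).$$

As $\|h\|_1\le N/B^2$, this gives $\rho\|h\|^2-y\ge cM$ for large $B$. Now apply the second inequality in (6).

On $B_z$, either $V[h]\le y':=y-c_1M/2$, or $(V-W)[h]\ge c_1M/2$.

For the first alternative, choose $u=e^{-\tau h^2}$ with $\rho\sum uh^2=y'$. Chernoff's bound gives

$$\mathbb P(V[h]\le y')\le\exp\Bigl(\tau y'-\rho\sum(1-u)\Bigr)=e^{-I(u)}.$$

With $\sigma=c_1/4$, the profile $u+\sigma(1-u)$ satisfies the constraint defining $s(z)$. By (7), $I(u)\ge(1+\sigma)s(z)$.

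For the second alternative, color the ends red or blue by fair coins. Put $\Theta'=(\Theta-1)/2$ and

$$S=\{x:(PV_{\rm blue})(x)\ge\Theta'\rho\},\qquad X'=V_{\rm red}[h\mathbf1_S].$$

Given the positions, each crowded end is red and lies in $S$ with probability at least $1/4$, because its own contribution $P(x_a,x_a)$ is at most $\rho$. Hence $X'\ge(V-W)[h]/8$ with conditional probability at least $1/7$.

Now condition on the colors instead. We have $\rho\sum_Sh^2\le\langle P(h^2),V_{\rm blue}\rangle/\Theta'$. Since $P(h^2)\le4$,

$$\mathbb E\exp\bigl(\langle P(h^2),V_{\rm blue}\rangle/4\bigr)\le e^M.$$

So $\rho\sum_Sh^2\le M/\sqrt{\Theta'}$, except with probability $\exp(M-M\sqrt{\Theta'}/4)$. For such positions of the blue ends, the conditional mean of $\exp(X'\log\Theta'/8)$ is at most $e^M$. Therefore

$$\mathbb P\bigl((V-W)[h]\ge c_1M/2\bigr)\le7e^{M-M\sqrt{\Theta'}/4}+7e^{M-c_1M\log\Theta'/128}\le14e^{-2M/c_1}$$

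for large $\Theta$, independently of $A$. Together with (17), the two alternatives give

$$\mathbb P(B_z)\le15\,e^{-(1+\sigma)s(z)}.\tag{18}$$

*Step 5: counting.* Let $\pi$ be the $\pi_t$-mass of the admissible $z$ with $s(z)\le s$. We claim that

$$\pi\le C'tj\,e^s.\tag{19}$$

If $\pi>0$, draw $z$ from the normalized restriction of $\pi_t$ to this set. The marginals of $\pi_t$ give $\mathbb E\hat h_z(x)\le t/\pi$ for every $x$. Admissibility gives $\|\hat h_z\|_1\le C\|\hat h_z\|^2$.

Choose $\zeta<1/2$, depending only on $\varepsilon$ and $A$, so small that

$$(1+2\zeta)\frac{\ell+\kappa\zeta}{1-\zeta}<\ell+\varepsilon\rho.$$

Put $n=\lceil je^s/\zeta\rceil$. Then $\log(n/j)\ge s$ and $n/(n-1)\le1+2\zeta$. If $\pi\ge8Cnt/\zeta$, Lemma 2 produces $n$ functions showing that $\Gamma_j<\ell+\varepsilon\rho$. This contradicts our assumption and proves (19).

Group the tuples by the integer part of $s(z)$. Equations (17)–(19) yield

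$$\mathbb EY\le C'j\sum_{t\ge1}t\,(e\Delta)^te^{-c\sigma t/\eta}\le C'j$$

for small $\eta$. By Markov's inequality, (16) has probability at most $C'g$. Adding the failure probabilities of (9) and Lemma 3 completes the proof. ∎

*Proof of Theorem 1(a).* We have $\Gamma_j\ge\Gamma_j(1+\varepsilon)\ge(1+\varepsilon)\lambda$. If $\lambda\le\lambda_2(L)$, the claim follows from $H\succeq L$. Otherwise $\mu\ge(1+\varepsilon)\lambda$ implies $\lambda\le\rho/\varepsilon$.

Let $\eta=\varepsilon/3$ and $A=2A_\eta$. If $\lambda\ge\rho/A$, then $g\le A/K$, and Proposition 1 applies with accuracy $\varepsilon/(2A)$.

If $\lambda<\rho/A$, lower the weight of every shortcut to $w=A\lambda/\rho$. This can only lower the eigenvalues. After division by $w$, we have the model (1) with underlying Laplacian $L/w$ and threshold $\lambda'=\rho/A$. Its Green's function parameter is

$$w\,g(w\rho)\le w\,g(\lambda)\le A/K.$$

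Its value of $\Gamma_j$ is at least $(1+\eta)\lambda'$. Indeed, its mean field gap is at least $\rho$, and any family violating the bound has $\sum uf_i^2\le\|f_i\|^2/A_\eta$. Lemma 1 would then give $\Gamma_j(1+\eta)<(1+\eta)^2\lambda\le(1+\varepsilon)\lambda$ for the original model, a contradiction. Proposition 1 with accuracy $\eta/(2A)$ finishes the proof. ∎

What does the formula say for sparse networks? For small eigenvalues, connectivity alone supplies hypothesis (4), and only holes matter. Let $\lambda^{\rm D}(S)$ be the minimum of $L[f]/\|f\|^2$ over functions supported in $S$. Put

$$\Lambda(\beta)=\min\Bigl\{\max_i\lambda^{\rm D}(S_i):\ S_1,\dots,S_n\text{ disjoint and nonempty},\ \rho|S_i|\le\beta\log n\Bigr\},$$

where $n\ge2$ is free and $\min\emptyset=\infty$.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for every connected unweighted graph, every $m\ge1/c$ and every $0<\lambda\le c\min\{\rho,\rho^2\}$. With probability at least $1-\varepsilon$,*

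$$\lambda_2\ge\lambda\ \text{ if }\lambda\le(1-\varepsilon)\Lambda(1+\varepsilon),\qquad\lambda_2\le\lambda\ \text{ if }\lambda\ge(1+\varepsilon)\Lambda(1-\varepsilon).$$

*Proof.* Let $f(x)=1$ and $r\le\min\{N,\lambda^{-1/2}\}$. Take a connected set of $r$ nodes containing $x$. Either $f\ge1/2$ on this set, or $L[f]\ge1/(4r)$. In both cases $(L+\lambda)[f]\ge\lambda r/4$. Hence $v(\lambda)\ge\min\{N,\lambda^{-1/2}\}/8$, and (4) holds for small $c$.

By Lemma 1, a family in (3) with $\Phi\le2\lambda$ yields holes with almost the same cost and Rayleigh quotients. Conversely, holes yield a family in (3) by taking $u=0$ on each hole. If their Dirichlet eigenvalues are at most $\lambda$, then $|S_i|\ge v(\lambda)/2$ by (6), so $n$ is large and $n/(n-1)$ is close to one. Apply Theorem 1 with $\varepsilon/4$. ∎

At fixed shortcut density, this describes a vanishing Laplacian gap for each individual connected graph. The bounds of [8] concern the worst case over a class of graphs.

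When is the mean field gap correct? On a vertex-transitive graph all places are alike, and (3) reduces to a problem for one profile:

$$\chi(s)=\min_{I(u)\le s}\lambda_1(L+\rho u)\le\rho.$$

**Theorem 2.** *Consider vertex-transitive graphs with $m\to\infty$ and $\lambda_2(L)=o(\rho)$.*

*(a) If $g\to0$ and $m/j\to\infty$, then $\min\{\lambda_{j+1},\rho\}=\chi(\log(m/j))+o(\rho)$ in probability. In particular, $\lambda_2=\chi(\log m)+o(\rho)$.*

*(b) The ratio $\lambda_2/\mu$ tends to one in probability if and only if $g\to0$ and $\chi(\log m)/\rho\to1$.*

*Proof.* (a) Put $s=\log(m/j)$ and $\chi=\chi(s)$. By (5), it suffices to show $\Gamma_j=\chi+o(\rho)$.

A function with $L[f]\le\rho\|f\|^2$ has support of size at least $1/(2\rho g)$, by (6). At most $4gm\le m$ such functions can have disjoint supports. Thus $\Gamma_j\ge\chi$.

For the converse, $\Gamma_j\le\mu=\rho+o(\rho)$ lets us assume $\chi\le(1-\varepsilon)\rho$. Let $f\ge0$ be a ground state for an optimal $u$. Then $(L+\rho)f\ge0$. Summing the eigenvalue equation over the nodes gives

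$$(\rho-\chi)\|f\|_1=\rho\sum(1-u)f\le\sqrt{2s\rho}\,\|f\|.$$

Apply Lemma 2, with $\kappa=\rho$, to the image of $f$ under a uniform automorphism. It yields $n=\lfloor\zeta\varepsilon^2m/(8s)\rfloor$ disjointly supported functions with $\Phi_s\le(\chi+\rho\zeta)/(1-\zeta)$. Since $\log(n/j)\sim s$, Eq. (7) and $\zeta\to0$ give $\Gamma_j\le\chi+o(\rho)$.

(b) By (a), we only need to exclude $\lambda_2/\mu\to1$ along a subsequence on which $g$ is bounded below. Let $\varphi\perp\mathbf1$ be a unit eigenvector for $\lambda_2(L)$. Put

$$G=(L+\rho)^{-1},\qquad X=H-\bar H,\qquad\psi=GX\varphi,\qquad f=\varphi-t\psi,\qquad t=\frac1{1+2g}.$$

Then $f\perp\mathbf1$. For a shortcut $b=\delta_x-\delta_y$, transitivity gives $G[b]=2g-2G(x,y)\in[0,2g]$. The rows of $G$ sum to $1/\rho$, and the shortcuts are independent. Hence

$$S:=\mathbb E\,G[X\varphi]=m\,\mathbb E\bigl(\langle b,\varphi\rangle^2G[b]\bigr)-\frac{\rho^2}{m\mu}=2g\rho+O(\rho/m).$$

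In the third moment $\mathbb EX[\psi]$, only terms involving a single shortcut survive. Dropping a nonpositive term,

$$\mathbb EX[\psi]\le m\,\mathbb E\Bigl(\langle b,\varphi\rangle^2\Bigl(G[b]-\frac\rho{m\mu}\Bigr)^2\Bigr)\le\rho(2g+1/m)^2.$$

It follows that

$$\mathbb EH[f]=\mu-2tS+t^2\bigl(S+\mathbb EX[\psi]\bigr)\le\mu-\frac{2g}{1+2g}\rho+o(\rho).$$

On the other hand, $\|f\|^2\ge\langle f,\varphi\rangle^2\ge1-2tX[\varphi]/\mu$. The last expression has mean one and is at most three. Thus

$$\mathbb EH[f]\ge(1-\varepsilon)\mu\bigl(1-3\,\mathbb P(\lambda_2<(1-\varepsilon)\mu)\bigr).$$

The two bounds are incompatible with $\lambda_2/\mu\to1$. ∎

How does the answer depend on the dimension? Fix $d$ and take the periodic $d$-dimensional lattice on $N$ nodes, with nodes joined when their $\ell^\infty$ distance is at most $r$. Its degree is $k=(2r+1)^d-1$, and its diffusion constant is $D=(k+1)r(r+1)/6$. Put

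$$q=\rho/k,\qquad\xi=\sqrt{D/\rho},\qquad\nu=\rho\xi^d\asymp k^2q^{1-d/2}.$$

Thus $\nu$ is the mean number of shortcut ends in a cube of side $\xi$. The continuum version of $\chi$ is

$$F_d(b)=\inf\Bigl\{\int_{\mathbb R^d}|\nabla\phi|^2+u\phi^2:\ \|\phi\|_2=1,\ 0\le u\le1,\ \int(1-u+u\log u)\le b\Bigr\}.$$

A variational problem of this type, and the role of dimension four in it, were found by Merkl and Wüthrich [13] for scaled Poisson potentials.

We need only a few properties. The function $F_d$ is nonincreasing, and it is continuous on $(0,\infty)$ by (7). Balls show that $F_d(b)\to0$ as $b\to\infty$. For $d\ge4$, the Hölder and Sobolev inequalities give

$$\int(1-u)\phi^2\le Cb^{2/d}\|\nabla\phi\|_2^2,$$

so $F_d(b)=1$ exactly on an interval $[0,b_d]$ with $0<b_d<\infty$.

For $d\le3$, the bound $\int(1-u)\phi^2\le C\sqrt b\,\|\phi\|_{H^1}^2$ gives $F_d(0+)=1$. However, $F_d(b)<1$ for all $b>0$. To see this, take $1-u=C/T^2$ on a large ball of radius $T$, which lowers the ground state energy below one at cost $O(T^{d-4})$.

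**Corollary 2.** *(a) Let $q\to0$, $m\to\infty$ and $\xi=o(N^{1/d})$. If $g\to0$ and $m/j\to\infty$, then in probability*

$$\min\{\lambda_{j+1}/\rho,1\}=F_d\bigl(\log(m/j)/\nu\bigr)+o(1).$$

*Without assuming $g\to0$, the ratio $\lambda_2/\mu$ tends to one in probability if and only if the following condition holds.*

| Dimension | Condition |
|---|---|
| $d=1$ | $k^2\sqrt q\gg\log m$ |
| $d=2$ | $k^2\gg\log N$ |
| $d=3$ | $k\to\infty$ and $k^2\gg\sqrt q\,\log m$ |
| $d\ge4$ | $k\to\infty$ and $\limsup(\log m)/\nu\le b_d$ |

*(b) Let $r$ be fixed, let $\rho$ converge to a positive constant, and let $c_d$ be the principal Dirichlet eigenvalue of $-\nabla^2$ in a ball of unit volume. Then, in probability as $N\to\infty$,*

$$\lambda_2=(1+o(1))\,c_dD\,(\rho/\log N)^{2/d}.$$

*Proof.* (a) The eigenvalue of $L$ at wave vector $p\in[-\pi,\pi]^d$ is comparable to $\min\{D|p|^2,k\}$. It equals $D|p|^2(1+o(1))$ when $r|p|\to0$. Thus $\lambda_2(L)=o(\rho)$, and summing over $p$ gives

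$$g\asymp\frac1k+\frac1\nu\quad(d=1),\qquad g\asymp\frac1k+\frac{\log(1/q)}{k^2}\quad(d=2),\qquad g\asymp\frac1k\quad(d\ge3).$$

We claim that

$$\chi(s)/\rho-F_d(s/\nu)\to0\qquad\text{whenever }r\ll\xi\ll N^{1/d}.\tag{20}$$

By monotonicity, we may assume that $s/\nu$ tends to some $b\in(0,\infty)$. For the upper bound, sample a smooth, compactly supported near-minimizer and its profile $e^{-\tau\phi^2}$ on the scale $\xi$.

For the lower bound, let $f$ be a unit ground state for an optimal profile $u$. Discard its Fourier modes with $|p|>T/\xi$. They have total norm $O(1/T)$, and discarding them does not increase $L[f]$. What remains extends to a trigonometric polynomial $\phi$ on the continuous torus, with lattice energy $(1+o(1))D\int|\nabla\phi|^2$. This polynomial is within $o(1)$ in $L^2$ of the step function with the same lattice values.

Extend $u$ as a step function and rescale by $\xi$. The side of the torus tends to infinity. A smooth quadratic partition of unity therefore splits $\phi$ into pieces that embed in $\mathbb R^d$, at energy cost $o(1)$. On each piece the profile has entropy at most $b+o(1)$. Thus $\chi(s)/\rho\ge F_d(b)-O(1/T)-o(1)$, which proves (20).

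Now apply Theorem 2. For $d=2$, use $\log m+\log(1/q)=\log(kN/2)\asymp\log N$.

(b) By Corollary 1, it suffices to show $\Lambda(\beta)\sim c_dD\,\omega^{-2/d}$ for fixed $\beta$, where $\omega=\beta\log N/\rho$. A packing by order $N/\log N$ disjoint balls gives the upper bound.

For the lower bound, fix $b$ and define $\rho'$ by $(D/\rho')^{d/2}=\omega/b$. Apply (20) with $\rho'$ in place of $\rho$. Every set with $|S|\le\omega$ satisfies

$$\lambda^{\rm D}(S)\ge\lambda_1(L+\rho'\mathbf1_{S^c})\ge(1-o(1))\,D\,\omega^{-2/d}\,b^{2/d}F_d(b).$$

The proof of Lemma 1 applies equally in $\mathbb R^d$. With the Faber–Krahn inequality, it gives $\liminf_{b\to\infty}b^{2/d}F_d(b)\ge c_d$. ∎

Dimension thus reverses the effect of randomness. At given $k$ and $m$, smaller $q$ makes the mean field condition harder to satisfy on the ring and easier for $d\ge3$. In two dimensions the condition does not involve $q$. For $d=1$, part (b) gives the Laplacian gap $\pi^2D\rho^2/\log^2N$, on the scale found for mixing in [6,7].

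What changes when edges are rewired instead of added? Cut each edge of a connected unweighted graph independently with probability $q$, and put it back between two independent uniform nodes. Conditionally on the cuts, this is exactly model (1) on the cut graph, so Theorem 1 applies to that graph. The cuts can often be averaged as well. Let $E$ be the original edge set, and let $R_*$ be the largest effective resistance of an edge.

**Proposition 2.** *Suppose $q$ is bounded away from one, $q|E|\to\infty$ and $R_*\log N=o(\log(1/q))$. With probability tending to one, the number of shortcuts is $(1+o(1))q|E|$. Moreover, every Laplacian eigenvalue of the rewired network is within a factor $1+o(1)$ of the corresponding eigenvalue for $(1-q)L$ with the same shortcuts.*

*Proof.* The number of cuts is binomial. Conjugate the Laplacian of the cut edges by $L^{-1/2}$ on $\mathbf1^\perp$. The result is a sum of independent positive semidefinite matrices of norm at most $R_*$, with mean $q$ times the identity.

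By the matrix Chernoff inequality [10, Theorem 1.1], its largest eigenvalue exceeds $(1+t)q$ with probability at most $N[e^t(1+t)^{-1-t}]^{q/R_*}$. For $t<1$, its smallest eigenvalue is below $(1-t)q$ with probability at most $N[e^{-t}(1-t)^{t-1}]^{q/R_*}$.

Along subsequences with $q\to0$, use the first bound with $t=\varepsilon/q$. Along those with $q$ bounded below, use both with $t=\varepsilon$. The remaining edges therefore have Laplacian between $(1-o(1))(1-q)L$ and $(1+o(1))(1-q)L$. The min–max principle concludes the proof. ∎

On the lattices above, counting common neighbors gives $R_*=O(1/k)$. Corollary 2(a) thus holds for rewiring whenever $k\log(1/q)\gg\log N$. Some restriction of this kind is needed, since a node becomes isolated with probability about $q^ke^{-qk}$. On the ring, the gap $\mu=(1-q)\lambda_2(L)+qk$ agrees with Eq. (9) of [3] up to sign, the normalization by $k$, and a factor $1+O(k/N)$.

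In summary, under hypothesis (4) the low eigenvalues of a graph with random shortcuts are determined by an average over a depleted shortcut density, at an entropy cost set by the number of available places. The prediction of [3] is the undepleted case. On vertex-transitive graphs with negligible gap it is correct exactly when the Green's function is small and affordable depletion gains nothing.

We have not treated directed networks, eigenvalues above the mean field gap, or the rule of [1] in which one end of each rewired edge stays in place. When $g$ does not vanish and the gap is of order $\rho$, Theorem 2 shows that the mean field value fails on the graphs it covers, but does not identify the correct value. The proof of Theorem 2(b) suggests that the shortcut weight must then be renormalized.

**References**

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] M. E. J. Newman and D. J. Watts, Phys. Lett. A **263**, 341 (1999).

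[3] C. Grabow, S. Grosskinsky, and M. Timme, *Small-world spectra in mean field theory*, arXiv:1112.1728.

[4] C. Grabow, S. Grosskinsky, J. Kurths, and M. Timme, *Collective relaxation dynamics of small-world networks*, arXiv:1507.04624.

[5] R. Monasson, Eur. Phys. J. B **12**, 555 (1999).

[6] R. Durrett, *Random Graph Dynamics* (Cambridge University Press, 2007).

[7] L. Addario-Berry and T. Lei, *The mixing time of the Newman–Watts small world*, arXiv:1201.3795.

[8] M. Krivelevich, D. Reichman, and W. Samotij, *Smoothed analysis on connected graphs*, arXiv:1307.4884.

[9] Z. Baran, J. Hermon, A. Šarković, and P. Sousi, *Phase transition for random walks on graphs with added weighted random matching*, arXiv:2306.13077.

[10] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[11] M. D. Donsker and S. R. S. Varadhan, Comm. Pure Appl. Math. **28**, 525 (1975).

[12] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media* (Springer, 1998).

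[13] F. Merkl and M. V. Wüthrich, Probab. Theory Relat. Fields **119**, 475 (2001).

[14] L. Shou, W. Wang, and S. Zhang, arXiv:2406.06794 and arXiv:2604.01584.

[15] R. Latała, R. van Handel, and P. Youssef, Invent. Math. **214**, 1031 (2018).

[16] V. Maz'ya, *Sobolev Spaces* (Springer, 2011).

[17] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).

[18] D. R. Karger, P. N. Klein, and R. E. Tarjan, J. ACM **42**, 321 (1995).

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Lemma 6.3 and Theorem 4.12.
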